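# Trading Binary Variables for Linking Constraints in Representations of Discrete Functions

Claude

*Autonomous unpublished manuscript*

The base-2 representation of Adams and Henry models a function of an $n$-valued variable with $\ell=\lceil\log_2 n\rceil$ binary variables and $\ell$ linear constraints that link them to continuous variables. This paper determines, up to absolute constants, how far $s$ extra binary variables can reduce the number of linking constraints when $\sqrt{\ell}\le s\le\ell$. For every function, $O(\ell/s)$ linking equations suffice, together with one convex quadratic inequality in the binary variables alone. For the graph of every strictly convex or strictly concave function, $\Omega(\ell/s)$ are necessary. The lower bound permits arbitrary convex restrictions on the continuous variables alone and arbitrary restrictions on the binary variables alone. It follows from a geometric result: for $r\ge2$ and $k\ge64r(r+1)$, the largest number of vertices of an $r$-dimensional projection of a 0-1 polytope in $\mathbb R^k$ is $2^{k(1-\Theta(1/r))}$. The same argument raises the exponent in a Littlewood–Offord inequality of Fox, Kwan, and Spink from $1/(r2^{r-1})$ to the optimal order $1/r$.

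*Key words:* integer programming; formulation size; 0-1 polytopes; convex position.

## 1. Introduction

Let $x$ range over a set $S=\{\theta_0,\ldots,\theta_{n-1}\}$ of $n\ge3$ numbers, let $y=f(x)$, and put $\ell=\lceil\log n\rceil$. (All logarithms have base 2.) Adams and Henry (2012) describe the pair $(x,y)$ by

$$x=\sum_j\theta_j\lambda_j,\qquad y=\sum_jf(\theta_j)\lambda_j,\qquad\sum_j\lambda_j=1,\qquad\lambda\ge0,\tag{1}$$

$$\sum_j\beta_j\lambda_j=u,\qquad u\in\{0,1\}^\ell,\tag{2}$$

where $\beta_j$ lists the binary digits of $j$.

Call a linear constraint *linking* if it contains both continuous and binary variables. These are the rows through which branching acts on the continuous variables, and the rows that must be relaxed to separate the two parts of a model. System (1)–(2) has $\ell$ of them, fewer than the forms of Li and Lu (2009) and Vielma and Nemhauser (2011).

The number of binary variables in (2) cannot be lowered. Can the number of linking constraints be lowered, and how many extra binary variables does this cost?

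We show that, for strictly convex or strictly concave $f$ and $\sqrt\ell\le s\le\ell$, the least number of linking constraints achievable with $\ell+s$ binary variables is $\Theta(\ell/s)$. For such $f$, two consequences follow.

- For fixed $0<\varepsilon\le1$ and large $n$, an allowance of $(1+\varepsilon)\ell$ binary variables makes $\Theta(1/\varepsilon)$ linking constraints necessary and sufficient.
- The least possible total of extra binary variables and linking constraints is $\Theta(\sqrt{\log n})$. In (2), this total is $\lceil\log n\rceil$.

Restrictions on the binary variables alone are not counted. Our construction needs one, a convex quadratic inequality, which can be replaced by fewer than $2n$ linear inequalities.

The main contribution is the lower bound. The problem turns out to be equivalent to asking how many vertices of the $k$-dimensional cube a linear map into $\mathbb R^r$ can place in convex position. Kortenkamp et al. (1997) studied this question for $r=2$. For general $r$, the best earlier bound that we know follows from Fox et al. (2023). It limits the fraction of such vertices to $O_r(2^{-k/(r2^{r-1})})$, so it forces only about $\log(1/\varepsilon)$ linking constraints in the setting above. We prove that the largest fraction is $2^{-\Theta(k/r)}$ whenever $r\ge2$ and $k\ge64r(r+1)$.

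## 2. Representations with Few Linking Constraints

This section defines the class of models, reduces the question to geometry, and gives the construction.

A *$(k,r)$-representation* of a finite set $G$ is a system

$$z\in C,\qquad u\in U\subseteq\{0,1\}^k,\qquad Bz=Au+a,\tag{3}$$

whose projection onto designated coordinates of $z$ equals $G$. Here $C$ is any convex set, of any dimension, $U$ is arbitrary, and $A$ and $B$ have $r$ rows. A linking inequality fits this form once its slack is included in $z$.

Points are in *convex position* if none is a convex combination of the others. In particular, they are distinct. The graph $\{(\theta_j,f(\theta_j))\}$ is in convex position when $f$ is strictly convex or strictly concave.

**Observation.** *Let (3) represent $G=\{g_0,\ldots,g_{n-1}\}$, and let $(z^j,u^j)$ be a solution that projects to $g_j$. If $Au^j=\sum_i\alpha_iAu^i$ for convex multipliers $\alpha$, then $g_j=\sum_i\alpha_ig_i$.*

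Indeed, both $z^j$ and $\sum_i\alpha_iz^i$ are feasible with $u=u^j$. The vectors $z$ feasible with $u^j$ form a convex set. Its projection lies in the finite set $G$, and so is a single point.

Let $H(r,k)$ be the largest number of vectors in $\{0,1\}^k$ whose images under some $A\in\mathbb R^{r\times k}$ are in convex position. Equivalently, $H(r,k)$ is the largest number of vertices of a linear image in $\mathbb R^r$ of a 0-1 polytope in $\mathbb R^k$. The next statement adapts the convex-position criterion for encodings of Huchette and Vielma (2017, Proposition 2).

**Theorem 1.** *If $H(r,k)\ge n$, then every $n$-point set has a $(k,r)$-representation. If some $n$-point set in convex position has a $(k,r)$-representation, then $H(r,k)\ge n$.*

*Proof of Theorem 1.* Suppose that $Au^0,\ldots,Au^{n-1}$ are in convex position. Take $U=\{u^0,\ldots,u^{n-1}\}$, let $\lambda$ be a vector of convex multipliers, and impose $\sum_j\lambda_jAu^j=Au$. For $u=u^j$, the only solution has $\lambda_j=1$. Hence $\sum_j\lambda_jg_j$ ranges over $G$. Conversely, if $G$ is in convex position, the Observation shows that the points $Au^j$ are as well. □

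The construction replaces base 2 by base $2^b$ and records the sum of the squared digits, a device that goes back to Behrend (1946).

Fix an integer $b\ge1$, and put $d=\lceil\ell/b\rceil$ and $e=2b+\lceil\log d\rceil$. For $0\le j<2^\ell$, let $v_j\in\mathbb Z^d$ list the base-$2^b$ digits of $j$. The vector $u$ has $\ell$ *index bits* and $e$ *check bits*. Reading the index bits in groups of $b$ gives a linear map $\delta(u)$, which equals $v_j$ when those bits spell $j$. Reading the check bits as one integer gives a linear form $\sigma(u)$. Replace (2) by

$$\sum_{j=0}^{n-1}v_j\lambda_j=\delta(u),\qquad\sum_{j=0}^{n-1}\|v_j\|^2\lambda_j=\sigma(u),\tag{4}$$

$$\sigma(u)\le\|\delta(u)\|^2,\qquad u\in\{0,1\}^{\ell+e}.\tag{5}$$

**Theorem 2.** *For every $S$ and $f$, restrictions (1), (4), and (5) form an $(\ell+e,d+1)$-representation of the graph of $f$ on $S$.*

*Proof of Theorem 2.* Every solution satisfies

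$$\sum_j\lambda_j\|v_j-\delta(u)\|^2=\sigma(u)-\|\delta(u)\|^2\le0.\tag{6}$$

Since the $v_j$ are distinct, $\lambda$ is a unit vector. Conversely, each unit vector is attained because $\|v_j\|^2<d4^b\le2^e$. □

Inequality (5) becomes convex upon adding $4^b\sum_i(u_i^2-u_i)$ to its left side, as in Hammer and Rubin (1970). The added term vanishes at binary points, and the quadratic form $\|\delta(u)\|^2$ has all eigenvalues below $4^b$.

Alternatively, let $\Delta_j(u)$ be the Hamming distance from the index bits to $\beta_j$, which is affine in $u$. Then (5) is equivalent to the linear inequalities $\sigma(u)\le\|v_j\|^2+2^e\Delta_j(u)$ for $0\le j<2^\ell$. These have the form used by Li and Lu (2009), and none is linking.

**Example 1.** For $n=2^{20}$, system (1)–(2) has 20 binary variables and 20 linking equations. With $b=4$, Theorem 2 gives 31 binary variables and 6 linking equations. Inequality (5) cannot be omitted, since $\lambda_0=\lambda_2=\frac12$ satisfies (4) with $\delta(u)=v_1$ and $\sigma(u)=2$.

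## 3. Lower Bounds on the Number of Linking Constraints

### 3.1. Projections of the Hypercube

It is convenient here to use the cube $Q=\{-1,1\}^k$, which does not alter $H(r,k)$. A map $c$ is *odd* if $c(-p)=-c(p)$. We need three classical results.

1. **Colorful Carathéodory theorem** (Bárány 1982). If each of $r+1$ finite subsets of $\mathbb R^r$, not necessarily distinct, has the origin in its convex hull, then one point can be chosen from each so that the chosen points have the origin in their convex hull.
2. **Sauer–Shelah lemma** (Sauer 1972, Shelah 1972). If $E\subseteq\{-1,1\}^M$ and $|E|>\sum_{i<h}\binom Mi$, then there are $h$ coordinates on which $E$ exhibits all $2^h$ sign patterns.
3. **Borsuk–Ulam theorem** (see Matoušek 2003). Every continuous odd map from the unit sphere of $\mathbb R^{r+1}$ to $\mathbb R^r$ has a zero.

Fix $A\in\mathbb R^{r\times k}$ and a set $T\subseteq\mathbb R^r$ in convex position, and let $X=\{u\in Q:Au\in T\}$. Each point of $AX$ is a vertex of its convex hull. Thus each $u\in X$ has a normal $w(u)\in\mathbb R^r$ with

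$$w(u)^{\mathsf T}A(u-u')>0\quad\text{for all }u'\in X\text{ with }Au'\ne Au.\tag{7}$$

For an index set $I$, let $A_I$ and $u_I$ denote the corresponding columns and entries. Define

$$\rho_I=\max_{g\in\mathbb R^r}\Pr[A_Ip=g],\qquad p\text{ uniform in }\{-1,1\}^I.$$

The argument has two steps. Lemma 1 shows that, when $\rho_I$ is small, an odd function of $u_I$ alone almost always predicts a halfspace containing $w(u)$. Lemma 2 shows that few points of the cube can obey such predictions for many overlapping sets $I$ at once.

**Lemma 1.** *For every nonempty $I$, there is an odd map $c_I:\{-1,1\}^I\to\mathbb R^r$ such that*

$$\bigl|\{u\in X:w(u)^{\mathsf T}c_I(u_I)\le0\}\bigr|\le(r+1)(2\rho_I)^{1/(r+1)}\,2^k.$$

*Proof of Lemma 1.* Let $P\subset\{-1,1\}^I$ contain exactly one vector from each pair $\{p,-p\}$. Let $\Omega$ be the set of pairs $\omega=(\epsilon,q)$, where $\epsilon=\pm1$ and $q$ is a sign vector on the complement of $I$. Write $\omega(p)=(\epsilon p,q)\in Q$. The map $(p,\omega)\mapsto\omega(p)$ is a bijection from $P\times\Omega$ to $Q$.

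For $p\in P$, put $\Omega_p=\{\omega:\omega(p)\in X\}$. For $\omega=(\epsilon,q)\in\Omega_p$, define the signed normal

$$\nu(p,\omega)=\epsilon\,w(\omega(p)).$$

Since $A\omega(p)-A\omega(p')=\epsilon A_I(p-p')$, inequality (7) gives

$$\nu(p,\omega)^{\mathsf T}A_I(p-p')>0\quad\text{if }\omega\in\Omega_p\cap\Omega_{p'}\text{ and }A_Ip\ne A_Ip'.\tag{8}$$

Say that $(\omega_0,\ldots,\omega_r)\in\Omega^{r+1}$ *pins* $p$ if every $\omega_i$ lies in $\Omega_p$ and the origin is a convex combination of the vectors $\nu(p,\omega_i)$. If one tuple pins both $p$ and $p'$, then $A_Ip=A_Ip'$. Otherwise, the same convex combination of the inequalities (8) would give $0>0$. Each tuple therefore pins at most $\rho_I2^{|I|}=2\rho_I|P|$ members of $P$.

For each $p$, choose a maximal family $W_1,\ldots,W_{\kappa(p)}$ of pairwise disjoint subsets of $\Omega_p$, each having at most $r+1$ elements and having the origin in the convex hull of its signed normals. By the colorful Carathéodory theorem, every product $W_{i_0}\times\cdots\times W_{i_r}$ contains a tuple that pins $p$. Allowing repeated indices, there are $\kappa(p)^{r+1}$ such products, and they are pairwise disjoint. Counting pairs consisting of a tuple and a point that it pins gives

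$$\sum_{p\in P}\kappa(p)^{r+1}\le2\rho_I|P|\,|\Omega|^{r+1}.$$

By Jensen's inequality and $|P||\Omega|=2^k$,

$$\sum_{p\in P}\kappa(p)\le(2\rho_I)^{1/(r+1)}\,2^k.\tag{9}$$

Now delete $W_1,\ldots,W_{\kappa(p)}$ from $\Omega_p$. By maximality and Carathéodory's theorem, the origin is not in the convex hull of the remaining signed normals. Hence some vector $c_I(p)$ has positive inner product with all of them. Set $c_I(-p)=-c_I(p)$.

For $u=\omega(p)\in X$, we have $w(u)^{\mathsf T}c_I(u_I)=\nu(p,\omega)^{\mathsf T}c_I(p)$. This is positive unless $\omega$ is one of the at most $(r+1)\kappa(p)$ deleted elements. The claim follows from (9). □

For the second step, partition $\{1,\ldots,k\}$ into $8t$ blocks, some possibly empty. For $J\subseteq\{1,\ldots,8t\}$, let $I(J)$ be the union of the blocks indexed by $J$.

**Lemma 2.** *Let $t\ge r\ge2$ be integers. If $\rho_{I(J)}\le2^{-8t(r+1)}$ whenever $|J|=t$, then $|X|\le2^{k-t}$.*

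*Proof of Lemma 2.* The hypothesis makes each $I(J)$ with $|J|=t$ nonempty, so Lemma 1 applies to it. Let $X^*$ consist of those $u\in X$ for which

$$w(u)^{\mathsf T}c_{I(J)}(u_{I(J)})>0\quad\text{for every }J\text{ with }|J|=t.\tag{10}$$

We have $\binom{8t}t\le2^{4.5t}$, $r+1\le2^t$, and $2^{1/(r+1)}\le2^{t/2}$. Therefore

$$|X\setminus X^*|\le2^{4.5t}\cdot2^t\cdot2^{t/2-8t}\cdot2^k=2^{k-2t}.\tag{11}$$

It remains to bound $|X^*|$. Fix $v\in Q$. For $\epsilon\in\{-1,1\}^{8t}$, let $v^\epsilon$ be obtained by multiplying block $i$ of $v$ by $\epsilon_i$. Put $E_v=\{\epsilon:v^\epsilon\in X^*\}$. We claim that

$$|E_v|\le\sum_{i<t+r}\binom{8t}i.\tag{12}$$

Suppose not. By the Sauer–Shelah lemma, $E_v$ exhibits every sign pattern on some $t+r$ coordinates, which we relabel as $1,\ldots,t+r$. The vector $c_{I(J)}\bigl((v^\epsilon)_{I(J)}\bigr)$ depends only on $\epsilon_J$ and is odd in $\epsilon_J$. Denote it by $\phi_J(\epsilon_J)$.

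For a unit vector $\xi=(\xi_0,\ldots,\xi_r)$, put

$$\pi_i=\xi_0+\xi_1i+\cdots+\xi_ri^r,\qquad i=1,\ldots,t+r.$$

A nonzero polynomial of degree at most $r$ has at most $r$ roots, so at least $t$ of the numbers $\pi_i$ are nonzero. Define

$$F(\xi)=\sum_{\substack{J\subseteq\{1,\ldots,t+r\}\\|J|=t}}\Bigl(\prod_{i\in J}|\pi_i|\Bigr)\,\phi_J(\operatorname{sign}\pi_J),$$

where a term is zero if its product is zero. The map $F$ is odd. It is also continuous, because $\phi_J$ takes finitely many values and its argument changes only where the product vanishes.

For any $\xi$, choose $\epsilon\in E_v$ with $\epsilon_i=\operatorname{sign}\pi_i$ whenever $\pi_i\ne0$. By (10), each term of $F(\xi)$ with a nonzero product has positive inner product with $w(v^\epsilon)$. At least one such term exists, so $F(\xi)\ne0$. This contradicts the Borsuk–Ulam theorem and proves (12).

Since $t+r\le2t$, the entropy estimate for binomial sums bounds (12) by $(256/27)^{2t}\le2^{6.5t}$. For each $\epsilon$, the map $v\mapsto v^\epsilon$ permutes $Q$. Consequently,

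$$2^{8t}|X^*|=\sum_{v\in Q}|E_v|\le2^{k+6.5t}.$$

Together with (11) and $t\ge2$, this gives $|X|\le2^{k-1.5t}+2^{k-2t}\le2^{k-t}$. □

**Theorem 3.** *If $r\ge2$ and $k\ge64r(r+1)$, then*

$$k-\frac{3k}{r+1}\ \le\ \log H(r,k)\ \le\ k-\Bigl\lfloor\frac k{64(r+1)}\Bigr\rfloor.$$

*Proof of Theorem 3.* Take a matrix $A$ attaining $H(r,k)$. Convex position of finitely many points survives small perturbations, so we may assume that $A$ is injective on $Q$. Then $\rho_I=2^{-|I|}$ for every $I$. Put $t=\lfloor k/(64(r+1))\rfloor\ge r$, and choose $8t$ blocks of size at least $8(r+1)$. Lemma 2 gives the upper bound.

For the lower bound, let $b=\lfloor(k-\lceil\log(r-1)\rceil)/(r+1)\rfloor$ and $n=2^{(r-1)b}$. Theorem 2 represents an $n$-point graph of $f(x)=x^2$ with $r$ linking equations and at most $k$ binary variables. By Theorem 1,

$$\log H(r,k)\ge(r-1)b\ge\frac{r-1}{r+1}(k-2r)\ge k-\frac{2k}{r+1}-2r\ge k-\frac{3k}{r+1}.\qquad\square$$

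### 3.2. The Trade-Off

We use Theorem 3 in the following form. For integers $r\ge2$ and $\tau\ge1$,

$$H(r,k)>2^{k-\tau}\quad\Longrightarrow\quad k<96\,r\max\{r,\tau\}.\tag{13}$$

Otherwise $k\ge64(r+1)\max\{r,\tau\}$, and Theorem 3 would give $H(r,k)\le2^{k-\tau}$.

**Theorem 4.** *Let $G$ consist of $n\ge3$ points in convex position, and let $\ell=\lceil\log n\rceil$. For an integer $s\ge0$, let $R(s)$ be the least $r$ for which $G$ has an $(\ell+s,r)$-representation. Then*

$$\frac{\ell}{192s}\le R(s)\le\frac{20\ell}s\qquad\text{whenever }\sqrt\ell\le s\le\ell,\tag{14}$$

*and*

$$\frac{\sqrt\ell}{10}\le\min_{s\ge0}\,\bigl(s+R(s)\bigr)\le22\sqrt\ell.\tag{15}$$

*The upper bounds hold for every $n$-point set.*

*Proof of Theorem 4.* Let $r=R(s)$. Theorem 1 gives $H(r,\ell+s)\ge n>2^{\ell-1}$. Three points on a line are never in convex position, so $r\ge2$. By (13),

$$\ell<96\,r\max\{r,s+1\}.\tag{16}$$

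The right side is at most $96(r+s)^2$, which proves the lower bound in (15).

Now let $\sqrt\ell\le s\le\ell$. If $r\le s+1$, then (16) gives $\ell<192rs$. Otherwise $r>s\ge\ell/s$. This proves the lower bound in (14).

For the upper bound, (2) suffices if $s<20$. If $s\ge20$, use (4)–(5) with $b=\lfloor s/4\rfloor\ge s/5$. Since $d\le\ell\le s^2$, the number of check bits is at most $s/2+2\log s+1\le s$. There are $d+1\le5\ell/s+2\le7\ell/s$ linking equations. Both systems make $\lambda$ range over the unit vectors, so they represent any $n$-point set. Taking $s=\lceil\sqrt\ell\rceil$ gives the upper bound in (15). □

Some hypothesis on $G$ is needed. If $x$ ranges over consecutive integers and no function is modeled, the expansion of Watters (1967) has one linking equation. For almost every $S$, however, $x$ alone already obeys the same trade-off.

**Theorem 5.** *Suppose that the elements of $S$ are linearly independent over the rationals, and let $\sqrt\ell\le s\le\ell$. The least $r$ for which $S$ has an $(\ell+s,r)$-representation is $\Theta(\ell/s)$, with absolute constants.*

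*Proof of Theorem 5.* Only the lower bound needs proof. Put $k=\ell+s$, take $u^j$ as in the Observation, and let $p_j=Au^j$. Let $F_j$ be the smallest face of $\operatorname{conv}\{p_0,\ldots,p_{n-1}\}$ containing $p_j$. Then $p_j=\sum_{i:\,p_i\in F_j}\alpha_ip_i$ for strictly positive convex multipliers $\alpha$.

Suppose that more than $k+1$ indices occur in this sum. Then a nonzero rational vector $\gamma$ on those indices satisfies $\sum_i\gamma_i=0$ and $\sum_i\gamma_iu^i=0$. Applying the Observation to $\alpha$ and to a small perturbation of $\alpha$ along $\gamma$ gives $\sum_i\gamma_i\theta_i=0$, a contradiction.

At least $n/(k+1)$ of the faces $F_j$ are therefore distinct and maximal under inclusion within this family. For each such face, choose one $p_j$ that generates it. No chosen point lies in another chosen face, and a convex combination equal to $p_j$ can use only points of $F_j$. The chosen points are thus in convex position.

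Since $k+1\le2s^2+1\le4^s$, we obtain $H(r,k)>2^{k-(3s+1)}$. Applying (13) with $r'=\max\{r,2\}$ and $\tau=4s$ gives $r'\ge\ell/(384s)$, by the same two cases as before. Finally, $r\ge1$ because $S$ is not convex, so $r\ge r'/2$. □

## 4. Products of Discrete Functions

One set of check bits can serve several variables. For $i=1,\ldots,m$ with $m\ge2$, let $x_i$ take $n_i\ge2$ values $\theta_{ij}$, and let $y_i=f_i(x_i)$. Put $L=\sum_i\lceil\log n_i\rceil$ and $N=\sum_in_i$. Let $G$ be the set of attainable vectors $(x_1,y_1,\ldots,x_m,y_m,\prod_iy_i)$. Adams and Henry represent $G$ with $L$ binary variables, $O(N)$ continuous variables, and at least $L$ linking constraints.

**Theorem 6.** *Let $s$ be an integer with $\sqrt L\le s\le L$. Then $G$ has a representation with at most $L+s$ binary variables, $O(N)$ continuous variables, and $O(m+L/s)$ linking constraints. If each $f_i$ is strictly convex or strictly concave, every representation with $L+s$ binary variables has at least $L/(96(s+m))$ linking constraints. The two bounds have the same order when $m\le L/s$.*

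*Proof of Theorem 6.* Give each factor its own copy of (1), with multipliers $\lambda_i$. If $s<20$, also give it a copy of (2).

If $s\ge20$, take $b=\lfloor s/4\rfloor$ and give each factor its own digit equations $\sum_jv_{ij}\lambda_{ij}=\delta_i(u)$. The total number $d$ of digits is at most $\min\{L,m+5L/s\}$. Using $2b+\lceil\log d\rceil\le s$ shared check bits, impose

$$\sum_{i,j}\|v_{ij}\|^2\lambda_{ij}=\sigma(u),\qquad\sigma(u)\le\sum_i\|\delta_i(u)\|^2.$$

The calculation in (6), summed over the factors, shows that every $\lambda_i$ is a unit vector. All combinations of unit vectors occur.

The product needs no further linking constraints. Put $Y_1=y_1$. For $i\ge2$, let $M_i^-$ and $M_i^+$ be lower and upper bounds on $y_1\cdots y_{i-1}$. Use the standard disaggregation $\lambda_i=\lambda_i^-+\lambda_i^+$ with $\lambda_i^\pm\ge0$, and impose

$$Y_{i-1}=\sum_j\bigl(M_i^-\lambda_{ij}^-+M_i^+\lambda_{ij}^+\bigr),\qquad Y_i=\sum_jf_i(\theta_{ij})\bigl(M_i^-\lambda_{ij}^-+M_i^+\lambda_{ij}^+\bigr).$$

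When $\lambda_i$ is a unit vector, these equations are solvable for every $Y_{i-1}\in[M_i^-,M_i^+]$ and force $Y_i=y_iY_{i-1}$. Hence $Y_m=\prod_iy_i$.

For the lower bound, $G$ projects injectively onto a Cartesian product of sets in convex position, so $G$ is in convex position. Also $|G|>2^{L-m}$ and $|G|\ge4$. Theorem 1 and (13) give $L<96r\max\{r,s+m\}$. If $r\le s+m$, the claim follows. Otherwise $r>s\ge L/s$, which is stronger. □

## 5. Comparisons with Earlier Results

### 5.1. Formulations

Vielma (2018) gives lower bounds on the size of ideal formulations without auxiliary continuous variables. Theorems 4–6 require neither condition.

The closest construction is that of Huchette and Vielma (2017). They place codes on a parabola, use two general integer variables, and exclude other integer points by special branching rules. The case $d=1$ of (4) is a binary expansion of their code. Theorem 4 shows that, in its range of $s$, no choice of codes improves the number of linking constraints in (4) by more than a constant factor.

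### 5.2. Subset Sums in Convex Position

Kortenkamp et al. (1997) prove $H(2,k)\ge2^{\lfloor k/3\rfloor}$. Splitting the coordinates into halves and applying the Minkowski-sum bound of Eisenbrand et al. (2008) gives $H(2,k)=O(2^{2k/3})$; see also Hrubeš and Yehudayoff (2021). The exponent $(r-1)/(r+1)$ attained by our construction is the familiar one for lattice polytopes (Andrews 1963). The new part of Theorem 3 is its upper bound.

Two ingredients of that bound follow known patterns. The counting in Lemma 1 is modeled on the selection argument of Bárány (1982). The choice of sphere in Lemma 2 recalls the proof of Kneser's conjecture by Bárány (1978).

For general $r$, let $u$ be uniform on $Q$ and put $\rho=\max_g\Pr[Au=g]$. Fox et al. (2023, Theorem 1.9) prove that

$$\Pr[Au\in T]\le C_r\,\rho^{1/(r2^{r-1})}\tag{17}$$

for every $T\subseteq\mathbb R^r$ in convex position. They obtain the exponent $1/(r+1)$ for sets with a bounded-intersection property for translates, which convex position does not imply. Grebennikov and Kwan (2025) give an asymptotically sharp bound in terms of the number of nonzero columns, and use (17) when $\rho$ is small. The next theorem improves the exponent in (17) for all $r\ge10$ and determines its order.

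**Theorem 7.** *For $r\ge2$, every $A\in\mathbb R^{r\times k}$, and every $T\subseteq\mathbb R^r$ in convex position,*

$$\Pr[Au\in T]\le2^r\rho^{1/(256(r+1))}.$$

*No such inequality holds with an exponent above $2/(r+1)$, whatever constant depending on $r$ replaces $2^r$.*

*Proof of Theorem 7.* Put $h=-\log\rho$ and $t=\lfloor h/(256(r+1))\rfloor$. If $t<r$, the asserted bound exceeds 1, so assume $t\ge r$.

The function $\eta(I)=-\log\rho_I$ is nondecreasing, since adding an independent summand cannot increase the largest point probability. It is subadditive, since $\rho_{I\cup I'}\ge\rho_I\rho_{I'}$ for disjoint sets. It also satisfies $\eta(I)\le|I|$.

Let $I$ contain each index independently with probability $1/8$. In a uniformly random partition into eight parts, some part has $\eta\ge h/8$. By symmetry, $\Pr[\eta(I)\ge h/8]\ge1/8$.

We use the inequality of Talagrand (1995, Theorem 3.1.1), in the way customary for subadditive functions. For an event $\mathcal A$ in a product probability space, let $D(\zeta)$ be the minimum, over $\zeta',\zeta''\in\mathcal A$, of the number of coordinates where $\zeta$ differs from both. The inequality states that $\mathbb E\,2^D\le\Pr[\mathcal A]^{-2}$.

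Take $\mathcal A=\{I:\eta(I)\le h/32\}$. Every $I$ is covered by two members of $\mathcal A$ and at most $D(I)$ further indices, so $\eta(I)\le h/16+D(I)$. Hence $D\ge h/16$ with probability at least $1/8$, and

$$\Pr[\mathcal A]\le2^{3/2-h/32}\le2^{3/2-24t}.$$

Assign the indices independently and uniformly to $8t$ blocks. Each $I(J)$ with $|J|=t$ is distributed as $I$, and there are fewer than $2^{8t}$ such sets $J$. Some assignment therefore has $\eta(I(J))>h/32\ge8t(r+1)$ for all of them. Lemma 2 gives

$$\Pr[Au\in T]\le2^{-t}\le2\rho^{1/(256(r+1))}.$$

For the last assertion, perturb the construction in Theorem 3 so that $\rho=2^{-k}$. It has $\Pr[Au\in T]\ge2^{-2r}\rho^{2/(r+1)}$, and $k$ can be arbitrarily large. □

## 6. Conclusions

For the graph of a strictly convex or strictly concave function, and for $\sqrt\ell\le s\le\ell$, the least number of linking constraints is inversely proportional to the number $s$ of extra binary variables, up to absolute constants. Table 1 collects the counts.

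**Table 1.** Representing $(x,f(x))$. The last two rows assume $\sqrt\ell\le s\le\ell$.

| Representation | Binary variables | Linking constraints |
|---|---|---|
| Li and Lu (2009), second method | $\ell$ | $4\ell$ |
| Vielma and Nemhauser (2011) | $\ell$ | $2\ell$ |
| Adams and Henry (2012) | $\ell$ | $\ell$ |
| Theorem 4, any $f$ | $\ell+s$ | at most $20\ell/s$ |
| Every representation, $f$ strictly convex or concave | $\ell+s$ | at least $\ell/(192s)$ |

These results concern formulation size. We make no claim that (4)–(5) is locally ideal, as (2) is, or that it solves faster.

Two questions remain open. First, for $s<\sqrt\ell$, inequality (16) gives only $\Omega(\sqrt\ell)$ linking constraints, so the order of $R(s)$ is undetermined when $s=o(\sqrt\ell)$. Second, if restrictions on the binary variables alone must be linear and are also counted, our lower bounds still hold but our construction no longer matches them.
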